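\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{indentfirst}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{cite}

\newenvironment{mysummary}[1]{%
    \leftskip=2.5em \rightskip=2.5em
    \noindent\small{\bfseries #1}}
    {\par\medskip}
\renewenvironment{abstract}{\begin{mysummary}{Abstract:}}{\end{mysummary}}
\newenvironment{keywords}{\begin{mysummary}{Key words:}}{\end{mysummary}\medskip}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\xs}{x_{1}^{\#}}
\newcommand{\ddt}{\frac{\mathrm d}{\mathrm dt}}

\title{Three-Dimensional Integrated Guidance and Control at the Exact Acceleration Threshold for Line-of-Sight Rate Regulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yan and Hou's three-dimensional integrated guidance and control (IGC) theorem assumes that the engagement geometry remains favorable, and places no limit on the attack and sideslip angles. Here the geometry is produced by the control law, under such a limit. The pursuer has constant speed $V$, lateral acceleration limit $A$ and acceleration uncertainty at most $D$. The evader has speed at most $\nu V$, $\nu<1$, and normal and tangential accelerations $(a_N,a_T)$ in an envelope that permits turning. If
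$A\ge D+\max\sqrt{a_N^2+a_T^2/(1-\nu^2)}$,
the proposed law, after a preliminary maneuver, closes to any positive range with arbitrarily small line-of-sight (LOS) rate. It does so from any compact set of initial states with non-vertical velocity and incidence inside the limit. The terminal phase satisfies an input-to-state stability estimate with arbitrarily small linear gain. If the inequality fails, no law can make the LOS rate arbitrarily small on long terminal phases. In wind axes nothing is assumed about the trajectory. In Euler roll coordinates Yan and Hou's pitch-domain assumption is retained. The fin deflections are bounded, but their bound is not prescribed.
\end{abstract}
\begin{keywords}
Integrated guidance and control; Input-to-state stability; Incidence constraint; Parallel navigation; Necessary and sufficient condition.
\end{keywords}

\section*{Nomenclature}
\noindent\begin{tabular}{@{}lcl@{}}
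$\alpha,\beta,\gamma,\vartheta$ &=& attack, sideslip, roll (or bank) and pitch angles\\
$\omega_x,\omega_y,\omega_z$ &=& body angular rates\\
$u$ &=& vector of fin deflections\\
$p,\ r,\ e$ &=& position of the evader relative to the pursuer, range $|p|$, LOS vector $p/r$\\
$v,\ w$ &=& velocities of the pursuer and the evader\\
$V,\ W,\ \nu$ &=& pursuer speed, bound on the evader speed, ratio $W/V$\\
$\theta_V,\psi_V$ &=& elevation and azimuth of $v$\\
$a_N,a_T$ &=& magnitudes of the components of $\dot w$ normal and tangent to $w$\\
$A,\ D$ &=& limit on the nominal lateral acceleration, bound on its uncertainty\\
$P_n$ &=& orthogonal projection $I-nn^T$, for a unit vector $n$\\
$|\cdot|,\ \|\cdot\|_{[s,t]}$ &=& Euclidean or operator norm, its essential supremum on $[s,t]$\\
$y^+$ &=& $\max\{y,0\}$
\end{tabular}

\section{Introduction}
Integrated guidance and control (IGC) treats the relative motion of two vehicles and the attitude motion of the pursuer as one system. In three dimensions this system has three blocks: the LOS rate, the attitude angles and the body rates. Each block carries its own disturbance. Yan and Hou \cite{YH} used the small-gain theorem \cite{JTP} to design an IGC law that does not differentiate its virtual controls. Their main theorem asserts input-to-state stability (ISS) of the LOS rate and the two tracking errors. It assumes that two control matrices stay invertible and that the range stays between two positive constants. The first matrix is singular when the pursuer's velocity is orthogonal to the LOS, so the assumption concerns the motion that the law itself generates. The theorem does not show that the range decreases, and the commanded attack and sideslip angles are not limited.

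Later IGC designs extend the small-gain approach to reentry \cite{YTH} and enforce field-of-view constraints by barrier functions \cite{ZMDC}. For general triangular systems, a prescribed accuracy can be obtained despite unmatched disturbances \cite{BR,KKA}, and sufficient feasibility conditions are known under input constraints \cite{MJ}. These general results take nonsingular control coefficients as a hypothesis, so they do not remove the assumption above.

The geometry is better understood for point masses. Cockayne \cite{C} characterized capture from all initial states, for constant speeds in the plane, by a comparison of speeds and of accelerations. Rublein \cite{R} gave a sufficient condition in space. Reddy, Justh and Krishnaprasad \cite{RJK} obtained approximately constant bearing in space by high-gain feedback. Hayoun and Shima \cite{HS} found a necessary and sufficient condition for the existence of a capture zone with vehicle dynamics of arbitrary order, in a linearized endgame. Recently, Dorsey and Goel \cite{DG} pointed out that regulation of the LOS rate has a diverging branch as well as a closing one. They proposed a switching correction to a law that is singular when the velocity is orthogonal to the LOS. Wang and Krsti\'c \cite{WK} proved global directional capture for planar unicycles, with pursuer speed as an input and no prescribed steering limit. We know of no necessary and sufficient condition for the nonlinear three-dimensional problem with attitude dynamics and unmatched uncertainty.

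This paper gives such a condition for a constant-speed pursuer with limited incidence and a slower evader of variable speed. Under inequality \eqref{threshold} below, with equality allowed, Theorem~\ref{main} strengthens the theorem of \cite{YH} in three ways.
\begin{enumerate}
\item The pursuer may start at any range and with any non-vertical heading. Closing, and invertibility of the guidance matrix in the terminal phase, are conclusions.
\item The attack and sideslip angles, if initially inside the prescribed limit, stay inside it.
\item The terminal ISS estimate has an arbitrarily fast exponential rate and an arbitrarily small linear gain.
\end{enumerate}
Theorem~\ref{converse} shows that the inequality cannot be weakened, whatever law is used. For the equations of \cite{YH} we keep their restriction on the pitch angle. For the same vehicle described in wind axes no such restriction is needed. The law may first fly away from the evader, and its gains and fin deflections may be large.

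Several ingredients are borrowed. The two attitude loops are those of \cite{YH}, and choosing high gains successively on compact sets is a standard technique \cite{TP}. Matching the velocities across the LOS is classical parallel navigation \cite{S}. Opening the range before turning is familiar from pursuit games \cite{I,C}, and the short dodge in Theorem~\ref{converse}(b) follows the evasion method of Pontryagin and Mishchenko \cite{PM}. The contribution is the exact threshold and a law that attains it through the uncertain attitude dynamics, with no acceleration in reserve.

Section~\ref{model} describes the model. Section~\ref{design} constructs and analyzes the law and then proves the converse. Section~\ref{end} concludes.

\section{Model Derivation}\label{model}
Put $x_1=(\gamma,\alpha,\beta)^T$, $\xs=(\alpha,\beta)^T$ and $x_2=(\omega_x,\omega_y,\omega_z)^T$. As in \cite{YH}, the pursuer has constant speed and the second ground axis is vertical. Its velocity and an orthonormal frame of the plane $v^\perp$ are
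\[
v=V\begin{bmatrix}\cos\theta_V\cos\psi_V\\ \sin\theta_V\\ -\cos\theta_V\sin\psi_V\end{bmatrix},\qquad
E(v)=\begin{bmatrix}-\sin\theta_V\cos\psi_V&\sin\psi_V\\ \cos\theta_V&0\\ \sin\theta_V\sin\psi_V&\cos\psi_V\end{bmatrix}.
\]
The frame is smooth for non-vertical $v$. The equations of motion are
\begin{subequations}\label{plant}
\begin{align}
\dot p&=w-v,\qquad \dot v=E(v)\big(h(x_1)+d_V\big),\\
\dot x_1&=f_1+g_1x_2+d_1,\\
\dot x_2&=f_2(x_1,x_2)+g_2(t)u+d_2 .
\end{align}
\end{subequations}
The uncertainties are measurable and satisfy $|d_V|\le D$, $|d_1|\le D_1$ and $|d_2|\le D_2$. They may be generated by the state. Let $B$ be the constant invertible $2\times2$ matrix of lift and side-force slopes per unit mass, thrust included. We treat two versions of \eqref{plant} together.

\emph{Model I} is that of \cite{YH}. Here $\gamma$ is the Euler roll angle, $h(x_1)=B\xs$, and
\[
g_1=\begin{bmatrix}1&-\tan\vartheta\cos\gamma&\tan\vartheta\sin\gamma\\
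-\tan\beta\cos\alpha&\tan\beta\sin\alpha&1\\ \sin\alpha&\cos\alpha&0\end{bmatrix},
\qquad \dot\vartheta=\omega_y\sin\gamma+\omega_z\cos\gamma .
\]

\emph{Model II} uses wind axes, so that $\gamma$ is the bank angle about $v$. Then $h(x_1)=\operatorname{Rot}(\gamma)B\xs$, where $\operatorname{Rot}(\gamma)$ is the plane rotation through $\gamma$. Model I neglects this rotation of the lift. The angular velocity of the body relative to the frame $(v/V,E)$ has body components
\[
\dot\gamma\,(\cos\alpha\cos\beta,-\sin\alpha\cos\beta,\sin\beta)^T+\dot\alpha\,(0,0,1)^T+\dot\beta\,(\sin\alpha,\cos\alpha,0)^T .
\]
Solving for $\dot x_1$ gives the matrix $g_1$ above with first row replaced by $(\cos\alpha,-\sin\alpha,0)/\cos\beta$. Its determinant is $-1/\cos\beta$, and $\vartheta$ does not occur. The angular velocity of the frame is linear in $h+d_V$. Its two parts are included in $f_1$ and $d_1$.

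In both models we use only the following properties of the other terms. The function $f_1=f_1(v,x_1)$ is $C^2$ for non-vertical $v$ and $|\alpha|,|\beta|<\pi/2$, and $f_1(v,0)=0$. The function $f_2$ is continuous, and $g_2^{-1}$ is bounded.

The incidence limit is
\begin{equation}\label{limit}
|B\xs|\le A ,
\end{equation}
where $A>0$ and this ellipse lies in $(-\pi/2,\pi/2)^2$. It implies $|\dot v|\le A+D$. Define the total incidence $\chi$ by $\cos\chi=\cos\alpha\cos\beta$, and let $\bar\chi$ be its maximum on the ellipse. In Model I,
\[
-\det g_1=\cos\alpha+\tan\vartheta\,(\cos\gamma\sin\alpha+\sin\gamma\tan\beta)\ge\cos\alpha\,(1-|\tan\vartheta|\tan\chi).
\]
Fix $\bar\vartheta<\pi/2-\bar\chi$. \emph{All statements on Model I concern motions that remain in the pitch domain $|\vartheta|\le\bar\vartheta$.} This is the flight-domain assumption made on $g_1$ in \cite{YH}. In both models $g_1$ and $g_1^{-1}$ are now bounded under \eqref{limit}. We write $G$ for a bound on $|g_1|$.

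The LOS variables of \cite{YH} are recovered as follows. If $E_L$ is the orthonormal frame of $e^\perp$ formed by the elevation and azimuth directions, then
\[
x_0=E_L^T\dot e,\qquad M=E_L^TE,\qquad g_0=-MB/r,\qquad d_0=E_L^T(\dot w-Ed_V)
\]
are the LOS rate, the frame transformation, the guidance matrix and the guidance disturbance. In particular,
\begin{equation}\label{los}
|x_0|=|\dot e|=\frac{|P_e(w-v)|}{r},\qquad |\det M|=\frac{|e\cdot v|}{V},\qquad |d_0|=|P_e(\dot w-Ed_V)| .
\end{equation}

An evader is \emph{admissible} if $w$ is absolutely continuous, $|w|\le W$, and $(a_N,a_T)\in\mathcal A$ almost everywhere. (Almost everywhere on $\{w=0\}$ we have $\dot w=0$.) The envelope $\mathcal A\subset[0,\infty)^2$ is compact and closed under decreasing either coordinate, and $\bar a=\max_{\mathcal A}a_N>0$. We take $0<W<V$, since an evader with $W\ge V$ escapes in a straight line. The condition studied in this paper is
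\begin{equation}\label{threshold}
A\ge D+a^*,\qquad a^*=\max_{(a_N,a_T)\in\mathcal A}\sqrt{a_N^2+\frac{a_T^2}{1-\nu^2}} .
\end{equation}
Note that $|\dot w|\le a^*$. For a constant-speed evader $a^*=\bar a$. For the envelope $|\dot w|\le\bar a$ one has $a^*=\bar a/\sqrt{1-\nu^2}$.

\section{Integrated Guidance and Control Law Design}\label{design}
We first prove a geometric inequality and record a small-gain estimate. The attitude loops are analyzed next, and then the guidance loop is closed. Differential relations hold almost everywhere.

\subsection{Concepts and Preliminaries}
The quantity $a^*$ enters through the projection onto $v^\perp$ along a relative velocity.

\begin{theorem}\label{projection}
Let $|z|<V=|v|$ and $\sigma=V^2-v\cdot z$, and put $\Pi_za=a-(v-z)(v\cdot a)/\sigma$. Then
\[
|\Pi_za|^2\le|a|^2+\frac{(z\cdot a)^2}{V^2-|z|^2}\qquad(a\in\mathbb R^3).
\]
In particular, $|\Pi_{\lambda w}\dot w|\le a^*$ for every admissible evader and every $\lambda\in[0,1]$.
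\end{theorem}
\begin{proof}
Write $a=b+y(v-z)$, where $b=\Pi_za\perp v$ and $y\in\mathbb R$. With $S=V^2-|z|^2$ we have $|v-z|^2=2\sigma-S$ and $z\cdot(v-z)=S-\sigma$. Hence
\[
|a|^2=|b|^2-2y\,z\cdot b+y^2(2\sigma-S),\qquad z\cdot a=(z\cdot b-y\sigma)+yS .
\]
It follows that $|a|^2+(z\cdot a)^2/S=|b|^2+(z\cdot b-y\sigma)^2/S\ge|b|^2$. For $z=\lambda w$ and $a=\dot w$, the left side is at most $a_N^2+a_T^2+a_T^2W^2/(V^2-W^2)\le(a^*)^2$.
\end{proof}

The next statement is an elementary linear form of the small-gain principle \cite{JTP}.

\begin{theorem}\label{smallgain}
Let $y_0,y_1,y_2\ge0$ be absolutely continuous on $[s,t]$, let $Y=\max_iy_i$, and let $d\ge0$, $N_i\ge1$ and $\varepsilon>0$ be constants. If
\[
\dot y_i\le-k_iy_i+N_i(Y+d),\qquad k_i\ge N_i(1+1/\varepsilon)\qquad(i=0,1,2),
\]
then $Y(t)\le\exp(-(t-s)/\varepsilon)\,Y(s)+\varepsilon d$.
\end{theorem}
\begin{proof}
At almost every time, $\dot Y=\dot y_i$ for an index with $y_i=Y$. For that index, $\dot Y\le-(k_i-N_i)(Y-\varepsilon d)$ and $k_i-N_i\ge1/\varepsilon$. Thus $(Y-\varepsilon d)^+$ decays at rate at least $1/\varepsilon$.
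\end{proof}

\subsection{ISS-Based Attitude Control Law Design}
Given a command $x_1^*=(0,(x_1^{\#*})^T)^T$, we use the inner loops of \cite{YH}:
\begin{equation}\label{inner}
\eta_1=x_1-x_1^*,\quad x_2^*=-g_1^{-1}(f_1+k_1\eta_1),\quad \eta_2=x_2-x_2^*,\quad u=-g_2^{-1}(f_2+k_2\eta_2).
\end{equation}
They give
\begin{equation}\label{errors}
\dot x_1=-k_1(x_1-x_1^*)+g_1\eta_2+d_1,\qquad \dot\eta_2=-k_2\eta_2+d_2-\dot x_2^* .
\end{equation}
These loops preserve the incidence limit without any barrier term.

\begin{theorem}\label{attitude}
Fix $\bar\theta<\pi/2$, $A'\in(0,A)$, $N>0$, $\delta>0$, and a compact set of initial states with $|B\xs(0)|\le A'$. For all sufficiently large $k_1$, and then all sufficiently large $k_2$, the following holds. Consider a solution of \eqref{plant}, \eqref{inner} on an interval $[0,\bar t)$ on which $|\theta_V|\le\bar\theta$. Suppose that the command is locally absolutely continuous, that $|Bx_1^{\#*}|\le A'$, and that $|\dot x_1^*|\le N$ at almost every time at which \eqref{limit} holds. Then, on this interval,
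\begin{equation}\label{tracking}
|B\xs|<A,\qquad |\eta_i(t)|\le\exp(-k_it)\,|\eta_i(0)|+\delta\quad(i=1,2),
\end{equation}
and $x_1,x_2$ are bounded by constants independent of $k_2$, of $\bar t$ and of the solution.
\end{theorem}
\begin{proof}
Choose $k_1$ so that
\[
\frac{D_1+1}{k_1}<\min\Big\{1,\frac{A-A'}{|B|}\Big\},\qquad \frac{N+D_1+1}{k_1}\le\delta .
\]
Let $\gamma_0$ and $Z$ be uniform bounds on $|\gamma(0)|$ and $|\eta_2(0)|$. They do not depend on $k_2$. Follow the solution until one of the inequalities
\begin{equation}\label{box}
|B\xs|<A,\qquad|\gamma|<\gamma_0+1,\qquad|\eta_2|<Z+1
\end{equation}
first fails. Up to that time, $x_2^*$ is a $C^2$ function of $(v,\vartheta,x_1,x_1^*)$ on a fixed compact set. So $x_2$, and with it $\dot\vartheta$ and $\dot x_1$, are bounded independently of $k_2$. The same is true of $\dot v$ and $\dot x_1^*$. Hence $|\dot x_2^*|\le N'$ with $N'$ independent of $k_2$, and
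\begin{equation}\label{eta2}
|\eta_2(t)|\le\exp(-k_2t)\,|\eta_2(0)|+(D_2+N')/k_2 .
\end{equation}
For large $k_2$ the last term is less than $\min\{1,\delta\}$, and
\[
\int_0^t\exp(-k_1(t-s))\,|g_1\eta_2+d_1|\,\mathrm ds\le\frac{GZ}{k_2}+\frac{G(D_2+N')}{k_1k_2}+\frac{D_1}{k_1}\le\frac{D_1+1}{k_1}.
\]
By \eqref{errors}, $x_1(t)$ is therefore within $(D_1+1)/k_1$ of
\[
\exp(-k_1t)\,x_1(0)+\int_0^tk_1\exp(-k_1(t-s))\,x_1^*(s)\,\mathrm ds .
\]
This is a convex combination of points of the convex set $\{|B\xs|\le A',\ |\gamma|\le\gamma_0\}$. So none of the inequalities \eqref{box} can fail. The estimate for $\eta_2$ is \eqref{eta2}. The estimate for $\eta_1$ follows from the same integral bound and $\dot\eta_1=-k_1\eta_1+g_1\eta_2+d_1-\dot x_1^*$.
\end{proof}

\subsection{IGC Law Design}\label{igc}
Assume \eqref{threshold}, and fix the following \emph{data}:
\begin{itemize}
\item a compact set $\mathcal K$ of initial states on which $v$ is not vertical and $|B\xs|<A$;
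\item two ranges $0<r_m<r_M$ and a tolerance $\varepsilon\in(0,1)$;
\item a desired terminal LOS direction $n_*$ whose elevation $\theta_*$ satisfies $|\theta_*|<\arccos\nu$.
\end{itemize}
Every horizontal $n_*$ is allowed. Choose $\bar\theta<\pi/2$ larger than both $\max_{\mathcal K}|\theta_V|$ and $|\theta_*|+\arcsin\nu$. Define
\begin{gather*}
c=\frac{V-W}{2},\qquad\Gamma=\frac Vc,\qquad C_1=2V\Gamma,\qquad C_2=\frac{a^*+A+D}{c},\qquad L=C_2+\frac{C_1}{r_m},\\
L_h=|B|+A,\qquad \Delta=A-D-a^*\ge0,\qquad\mu=\frac{a^*}{2C_1},\qquad R=\max\Big\{r_M+2V,\frac W\mu\Big\}.
\end{gather*}

The law uses a unit reference vector $n(t)$ and a weight $\lambda(t)\in[0,1]$. It drives the component of $v$ across $n$ toward that of $\lambda w$. For $n\cdot v>0$ put
\begin{equation}\label{outer}
\kappa=\frac{V^2-\lambda\,v\cdot w}{n\cdot v},\qquad \xi=\lambda w-v+\kappa n,\qquad x_1^{\#*}=B^{-1}E(v)^T\sat(k_0\xi).
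\end{equation}
Here $\sat$ is the radial projection onto the ball of radius $A'=A-1/k_0$. The choice of $\kappa$ makes $\xi\perp v$. The vector $w=v+\dot re+r\dot e$ is available from the measurements used in \cite{YH}, and $\dot w$ is not used. If $n=e$, $\lambda=1$ and the saturation is inactive, then $x_1^{\#*}=-k_0g_0^{-1}x_0$. This is the first virtual control of \cite{YH} without its term $2\dot r/r$.

The schedule for $(n,\lambda)$ has one large parameter $H$. Let
\[
t_1=2\pi/\mu,\qquad t_2=t_1+H,\qquad t_3=t_2+2\pi/\mu,\qquad t_4=t_3+1 .
\]
Let $t_5$ be the first time after $t_4$ at which $r=R$, and let $t_6=t_5+1$.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{clll}
\hline
Stage&Interval&$n$&$1-\lambda$\\ \hline
1&$[0,t_1]$&turns from $v(0)/V$ to $-n_*$&$1$\\
2&$[t_1,t_2]$&$-n_*$&$\exp(-\mu\min\{t-t_1,t_2-t\})$\\
3&$[t_2,t_3]$&turns from $-n_*$ to $n_*$&$1$\\
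4&$[t_3,t_4]$&direction of $(t_4-t)n_*+(t-t_3)e$&$1$\\
5&$[t_4,t_5]$&$e$&$\exp(-\mu(t-t_4))$\\
6&$[t_5,t_6]$&$e$&$(t_6-t)(1-\lambda(t_5))$\\
7&$t\ge t_6$&$e$&$0$\\ \hline
\end{tabular}
\end{center}
In Stages 1 and 3 the elevation and azimuth of $n$ are affine in $t$, and each changes by at most $\pi$, so $|\dot n|\le\mu$. Both $n$ and $\lambda$ are continuous. Stages 1--3 do not use $e$, and the motion is continued through any close encounter that occurs in them. The engagement ends at the first time $t_m>t_4$ at which $r=r_m$.

We now analyze the closed loop. The parameters are chosen large in the order $H,k_0,k_1,k_2$.

\medskip
\emph{Step 1: the guidance error.} Suppose that $n\cdot v>0$ and $|\xi|\le c$. From \eqref{outer},
\begin{equation}\label{cross}
P_n\dot p=P_n\big((1-\lambda)w+\xi\big),\qquad|P_nv|\le\lambda|P_nw|+|\xi| .
\end{equation}
Compare the plane vectors $(n\cdot v,|P_nv|)$ and $(|n\cdot w|,|P_nw|)$. The triangle inequality gives $V\le W+(n\cdot v-|n\cdot w|)^++|\xi|$. Hence
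\begin{equation}\label{along}
n\cdot v-|n\cdot w|\ge V-W-|\xi|\ge c .
\end{equation}
Also $0<\kappa=|v-\lambda w+\xi|\le2V$.

Let $\Pi a=a-n(v\cdot a)/(n\cdot v)$ be the projection onto $v^\perp$ along $n$. Its norm is $V/(n\cdot v)\le\Gamma$. Differentiate $\xi$ and apply $\Pi$. Since $\Pi n=0$, $\Pi\dot v=\dot v$ and $v\cdot\dot\xi=-\dot v\cdot\xi$, we obtain
\begin{equation}\label{xidot}
\dot\xi=\Pi\big(\lambda\dot w+\dot\lambda w+\kappa\dot n\big)-\dot v-n\,\frac{\dot v\cdot\xi}{n\cdot v}.
\end{equation}
With $\sigma=V^2-\lambda v\cdot w\ge2cV$ we have $n/(n\cdot v)=(v-\lambda w+\xi)/\sigma$. Thus $\Pi a=\Pi_{\lambda w}a-\xi(v\cdot a)/\sigma$, and Theorem~\ref{projection} gives
\[
|\Pi\lambda\dot w|\le\lambda a^*+a^*|\xi|/(2c).
\]
Since $\xi\perp v$, we have $Eh(x_1^*)=\sat(k_0\xi)$. In both models, using $|\operatorname{Rot}(\gamma)-I|\le|\gamma|$ in the second,
\begin{equation}\label{vdot}
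\dot v=\sat(k_0\xi)+Ed_V+E\big(h(x_1)-h(x_1^*)\big),\qquad|h(x_1)-h(x_1^*)|\le L_h|\eta_1| .
\end{equation}
If $|\xi|>A/k_0$, then $\sat(k_0\xi)=A'\xi/|\xi|$. If \eqref{limit} also holds, the component of \eqref{xidot} along $\xi$ yields
\begin{equation}\label{key}
\ddt|\xi|\le-\Delta-(1-\lambda)a^*+C_1\big(|\dot\lambda|+|\dot n|\big)+C_2|\xi|+\frac1{k_0}+L_h|\eta_1| .
\end{equation}
The term $-(1-\lambda)a^*$ will compensate for the motion of the reference, even when $\Delta=0$.

\medskip
\emph{Step 2: the geometry.} Initially $\xi=0$ and $n\cdot v=V$. Let $H^{-2}\le c$. Let $J=[0,\bar t)$ be the maximal interval on which the solution exists, the engagement has not ended, $n\cdot v>0$ and
\begin{equation}\label{boot}
|\xi|<H^{-2}.
\end{equation}
The estimates of this step hold at times in $J$. The constants implied by $O(\cdot)$ do not depend on $H$, on the gains or on the particular motion.

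In Stage 2, $\int(1-\lambda)\,\mathrm dt\le2/\mu$. By \eqref{cross}, $P_{n_*}p$ changes there by at most $2W/\mu+1/H$. By \eqref{along}, $n_*\cdot\dot p\ge c$. Stages 1, 3 and 4 have fixed durations, and $|\dot p|\le2V$ always. Therefore
\[
|P_{n_*}p|=O(1),\qquad n_*\cdot p\ge cH-O(1)\qquad\text{on }[t_3,t_4].
\]
So $|e-n_*|$ and $|\dot e|\le2V/r$ are $O(1/H)$ on that interval. For large $H$, Stage 4 is well defined, $|n-n_*|=O(1/H)$ and $|\dot n|\le\mu$ in it, and $r(t_4)>R$.

After $t_4$ we have $n=e$, and \eqref{cross}, \eqref{along} give
\begin{equation}\label{closing}
\dot r\le-(V-W-H^{-2})\le-c,\qquad|\dot e|\le\frac{(1-\lambda)W+|\xi|}{r}.
\end{equation}
Consequently
\[
\bar t\le T:=t_4+\frac{\max_{\mathcal K}r+2Vt_4}{c}=O(H),
\]
and the part of $J$ after $t_5$ has length at most $R/c$.

For $0\le t-t_4\le cH/(4V)$ and large $H$ we have $r\ge cH/4>R$. These times lie in Stage 5, and they contribute at most $4W/(\mu cH)$ to $\int(1-\lambda)W/r\,\mathrm dt$. At all later times, and in particular at $t_5$,
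\[
1-\lambda\le\ell_H:=\exp\big(-\mu cH/(4V)\big).
\]
Integrating \eqref{closing} gives, for $t\ge t_4$,
\begin{equation}\label{direction}
|e-n_*|\le O(1/H)+\frac{4W}{\mu cH}+\frac{T(W\ell_H+H^{-2})}{r_m}=O(1/H).
\end{equation}

By \eqref{cross}, the angle between $v$ and $n$ is at most $\arcsin(\lambda\nu+H^{-2}/V)$. In Stages 1 and 3, $\lambda=0$ and the elevation of $n$ is at most $\max\{|\theta_V(0)|,|\theta_*|\}$ in absolute value. In the other stages $n$ is within $O(1/H)$ of $\pm n_*$. Hence $|\theta_V|\le\bar\theta$ on $J$ for large $H$.

Finally, with $C_3=C_1(1+W/r_m)$,
\begin{equation}\label{budget}
C_1\big(|\dot\lambda|+|\dot n|\big)\le(1-\lambda)a^*+\frac{C_1}{r_m}|\xi|+C_3\ell_H\mathbf 1_{[t_5,t_6]} .
\end{equation}
Indeed, in Stages 1--4 we have $|\dot\lambda|+|\dot n|\le\mu(1-\lambda)$. In Stage 5, \eqref{closing} and $W/R\le\mu$ bound this sum by $2\mu(1-\lambda)+|\xi|/r_m$. In Stage 6 both $|\dot\lambda|$ and $1-\lambda$ are at most $\ell_H$, and in Stage 7 both vanish.

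\medskip
\emph{Step 3: the engagement is completed.} Take $k_0\ge2/A$ so large that $|B\xs|\le A'$ on $\mathcal K$. At times in $J$ at which \eqref{limit} holds, \eqref{xidot} and \eqref{budget} bound $|\dot\xi|$, and $|\theta_V|\le\bar\theta$ bounds $|\dot E|$. Since $\sat$ is $1$-Lipschitz,
\begin{equation}\label{command}
|\dot x_1^*|\le|B^{-1}|\,k_0\big(|\dot\xi|+|\dot E|\,|\xi|\big)\le N ,
\end{equation}
with $N$ independent of $k_1$ and $k_2$. Theorem~\ref{attitude} therefore applies on $J$, with any $\delta>0$. It gives \eqref{tracking}, and in particular \eqref{limit}.

Put $\zeta=\max\{|\xi|,A/k_0\}$. By \eqref{key} and \eqref{budget},
\[
\dot\zeta\le L\zeta+1/k_0+L_h|\eta_1|+C_3\ell_H\mathbf 1_{[t_5,t_6]} .
\]
We have $\zeta(0)=A/k_0$ and $\eta_1(0)=x_1(0)$. Gronwall's inequality gives
\begin{equation}\label{gronwall}
|\xi|\le\exp(LT)\Big[\frac{A+T}{k_0}+L_h\Big(\frac{|x_1(0)|}{k_1}+T\delta\Big)\Big]+C_3\ell_H\exp(LR/c)\qquad\text{on }J .
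\end{equation}
The last term contains $R/c$ rather than $T$ because its forcing starts at $t_5$. As $L$, $R$ and $C_3$ do not depend on $H$, this term is at most $H^{-2}/4$ for large $H$. With $H$ fixed, choose $k_0$ large, then $\delta$ small, then $k_1$ and $k_2$ large, so that the first term is at most $H^{-2}/4$ too.

Thus \eqref{boot} holds with a uniform margin, $n\cdot v\ge c$, and the state stays in a compact subset of the domain of the closed-loop equations. In each stage these equations are measurable in time and locally Lipschitz in the state. The solution can therefore be continued past $\bar t$ with all the defining properties of $J$, unless the engagement ends there. Hence $\bar t=t_m\le T$. By \eqref{inner}, $u$ is uniformly bounded.

Since $r(t_6)\ge R-2V\ge r_M$, there is a time $t_M\ge t_6$ with $r(t_M)=r_M$. On $[t_M,t_m]$ we have $n=e$ and $\lambda=1$. Then $|P_e\xi|=r|x_0|$ and $\xi=\Pi P_e\xi$, so
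\begin{equation}\label{equiv}
r_m|x_0|\le|\xi|\le\Gamma r_M|x_0|,\qquad|\det M|\ge\sqrt{1-(\nu+H^{-2}/V)^2}.
\end{equation}
In particular $|x_0|\le\varepsilon$ for large $H$. Moreover $t_M\ge1$, and $\eta_i(0)$ does not depend on $k_i$. So \eqref{tracking} gives $|\eta_1|,|\eta_2|\le\varepsilon$ on $[t_M,t_m]$ for small $\delta$ and large gains.

\medskip
\emph{Step 4: the ISS estimate.} Fix $[s,t]\subset[t_M,t_m]$ and put
\[
Y=\max\{|\xi|,|\eta_1|,|\eta_2|\},\qquad d=\max_{i=0,1,2}\|d_i\|_{[s,t]},\qquad\varepsilon'=\varepsilon\min\{1,r_m\}.
\]
Here $\Pi\dot w-Ed_V=\Pi P_e(\dot w-Ed_V)$, which has norm at most $\Gamma|d_0|$. Equations \eqref{xidot}, \eqref{vdot} and \eqref{closing} give
\begin{equation}\label{terminal}
|\dot\xi+\sat(k_0\xi)|\le L|\xi|+L_h|\eta_1|+\Gamma|d_0|\le N_0(Y+d),\qquad N_0=L+L_h+\Gamma .
\end{equation}
The number $k_*=N_0(1+1/\varepsilon')$ is independent of $H$ and of the gains. We may thus also require $H^{-2}\le A/(2k_*)$ and $k_0\ge k_*$. Then $\sat(k_0\xi)=\min\{k_0,A'/|\xi|\}\,\xi$ has coefficient at least $k_*$, and
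\[
\ddt|\xi|\le-k_*|\xi|+N_0(Y+d).
\]
By \eqref{terminal} and the first inequality in \eqref{command}, $|\dot x_1^*|$ is at most a multiple of $Y+d$. So \eqref{errors} gives
\[
\ddt|\eta_1|\le-k_1|\eta_1|+N_1(Y+d),
\]
with $N_1\ge1$ independent of $k_1$ and $k_2$.

The $C^2$ function $x_2^*(v,\vartheta,x_1,x_1^*)$ vanishes when $x_1=x_1^*=0$. On the compact set in question, its partial derivatives in $v$ and $\vartheta$ are therefore at most a multiple of $|x_1|+|x_1^*|$. The rates $\dot v$ and $\dot\vartheta$ are bounded independently of $k_2$, by Theorem~\ref{attitude}. Each of $|x_1|$, $|x_1^*|$, $|\dot x_1|$ and $|\dot x_1^*|$ is at most a multiple of $Y+d$, again independently of $k_2$. By the chain rule the same holds for $|\dot x_2^*|$, and
\[
\ddt|\eta_2|\le-k_2|\eta_2|+N_2(Y+d),
\]
with $N_2\ge1$ independent of $k_2$. The requirements $k_i\ge N_i(1+1/\varepsilon')$, $i=1,2$, are compatible with our order of choice. Theorem~\ref{smallgain} now gives $Y(t)\le\exp(-(t-s)/\varepsilon')Y(s)+\varepsilon'd$, and \eqref{equiv} converts this into an estimate for $x_0$.

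\medskip
Steps 1--4 prove the main result.

\begin{theorem}\label{main}
Consider Model II, or Model I in its pitch domain. Assume $W<V$ and $A\ge D+a^*$, and fix data $\mathcal K,r_m,r_M,\varepsilon,n_*$ as above. If $H,k_0,k_1,k_2$ are sufficiently large, chosen in this order, then the IGC law \eqref{inner}, \eqref{outer} with the schedule of Stages 1--7 has the following property. There are constants $T$ and $U$ such that, for every initial state in $\mathcal K$, every admissible evader and all uncertainties within their bounds, there are times $t_M<t_m\le T$ for which:
\begin{enumerate}
\item[(i)] On $[0,t_m]$ the solution exists, $|B\xs|<A$, $|\theta_V|\le\bar\theta<\pi/2$ and $|u|\le U$.
\item[(ii)] $r(t_M)=r_M$ and $r(t_m)=r_m$. With $X=\max\{|x_0|,|\eta_1|,|\eta_2|\}$, on $[t_M,t_m]$ we have
\[
X\le\varepsilon,\quad|e-n_*|\le\varepsilon,\quad\dot r\le-(1-\varepsilon)(V-W),\quad|\det M|\ge(1-\varepsilon)\sqrt{1-\nu^2}.
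\]
In particular, $g_0$ is invertible there.
\item[(iii)] For $t_M\le s\le t\le t_m$,
\[
X(t)\le\frac{\max\{1,\Gamma r_M\}}{\min\{1,r_m\}}\exp\Big(-\frac{t-s}{\varepsilon}\Big)X(s)+\varepsilon\max_{i=0,1,2}\|d_i\|_{[s,t]} .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
If $\Delta>0$, the static law of Stage 7 can be used alone on a region that does not shrink with $\varepsilon$. Let $\xi_0=\min\{c,\Delta/L\}$, and consider initial states in $\mathcal K$ with $r_m<r\le r_M$, $e\cdot v>0$ and $|\xi|\le\xi_0/2$. While $A/k_0<|\xi|\le3\xi_0/4$, inequality \eqref{key} gives $\ddt|\xi|\le-\Delta/4+1/k_0+L_h|\eta_1|$. By \eqref{along} the engagement lasts at most $r_M/c$, and Theorem~\ref{attitude} makes the integral of the last two terms arbitrarily small. For large gains it follows that $|\xi|<3\xi_0/4$ and
\[
r|x_0(t)|\le|\xi(t)|\le\big(|\xi(0)|-\Delta t/4\big)^++\varepsilon
\]
until $r=r_m$, as long as $|\theta_V|\le\bar\theta$.
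\end{remark}

\subsection{Necessity of the Acceleration Condition}
Suppose now that $A<D+a^*$. Let the uncertainty be a loss of lift, $d_V=-\min\{1,D/A\}\,h(x_1)$. Under \eqref{limit} it satisfies $|d_V|\le D$. In either model, and for any control,
\begin{equation}\label{weak}
|v|=V,\qquad|\dot v|\le A_0:=(A-D)^+<a^* .
\end{equation}

\begin{theorem}\label{converse}
Let $W<V$ and $A<D+a^*$.
\begin{enumerate}
\item[(a)] There are an admissible evader with periodic velocity and constants $T_0,\varepsilon_0>0$ with the following property. For every pursuer motion satisfying \eqref{weak}, and every closed time interval of length $T_0$ on which $r>0$, the maximum of $(1+r)|x_0|$ on that interval is at least $\varepsilon_0$.
\item[(b)] Suppose also that $\bar a\ge\nu a^*$. For every initial state with $r(0)>0$ there are $\rho>0$, an initial evader velocity and a nonanticipative admissible evader strategy that keep $r\ge\rho$ at all times against every pursuer motion satisfying \eqref{weak}.
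\end{enumerate}
\end{theorem}
\begin{proof}
We first find a configuration at which $a^*$ is needed. Let $(a_N,a_T)\in\mathcal A$ attain the maximum in \eqref{threshold}. Put $m_\varphi=\sqrt{1-\nu^2\cos^2\varphi}$. Since $m_\varphi^2=(1-\nu^2)\cos^2\varphi+\sin^2\varphi$, the equality case of the Cauchy--Schwarz inequality gives $\varphi\in[0,\pi/2]$ with $a_T\cos\varphi+a_N\sin\varphi=a^*m_\varphi$. For orthonormal vectors $\mathbf i,\mathbf j$ put
\begin{gather*}
q=\cos\varphi\,\mathbf i+\sin\varphi\,\mathbf j,\qquad n_0=-\sin\varphi\,\mathbf i+\cos\varphi\,\mathbf j,\\
w_0=W\mathbf i,\qquad a_0=a_T\mathbf i+a_N\mathbf j,\qquad v_0=W\cos\varphi\;q+Vm_\varphi n_0 .
\end{gather*}
Then $|v_0|=V$ and
\begin{equation}\label{critical}
q\cdot(w_0-v_0)=0,\qquad q\cdot a_0=a^*m_\varphi,\qquad\sqrt{1-(q\cdot v_0)^2/V^2}=m_\varphi .
\end{equation}

(a) Let $n$ be a constant unit vector. A continuous $v$ with $|v|=V$ and $P_nv=P_nw$ equals $P_nw\pm\sqrt{V^2-|P_nw|^2}\,n$, with a fixed sign. It satisfies
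\begin{equation}\label{F}
|\dot v|^2=F(n,w,\dot w):=|P_n\dot w|^2+\frac{(P_nw\cdot\dot w)^2}{V^2-|P_nw|^2}.
\end{equation}
By \eqref{critical}, $F(n_0,w_0,a_0)=(q\cdot a_0)^2/m_\varphi^2=(a^*)^2>A_0^2$.

Take a short velocity arc in the plane of $\mathbf i,\mathbf j$, with constant tangential and normal accelerations $a_T,a_N$, that ends with $w=w_0$ and $\dot w=a_0$. It is admissible, since its speed is nondecreasing. By continuity, if the arc is short enough, then $F(n,w,\dot w)>A_0^2$ along it for all $n$ in an open cap around $n_0$. Finitely many rotated copies of this cap cover the unit sphere. Join the correspondingly rotated arcs in a cycle. To pass from one arc to the next, turn at speed $W$ with normal acceleration $\bar a$, and then, if $a_T>0$, slow down in a straight line. This gives an admissible $w$ of some period $\Theta$. For every unit $n$, each period contains an interval on which $F(n,w,\dot w)>A_0^2$.

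Let $T_0=2\Theta$, and suppose that no $\varepsilon_0$ works. After time shifts by multiples of $\Theta$, we obtain motions $(v_k,e_k)$ on $[0,\Theta]$ along which $(1+r)|x_0|\to0$ uniformly. By \eqref{los}, $|\dot e_k|\to0$ and $|P_{e_k}(w-v_k)|\to0$ uniformly. By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly to an $A_0$-Lipschitz function $v$ and a constant unit vector $n$, with $|v|=V$ and $P_nv=P_nw$. Then \eqref{F} gives $F(n,w,\dot w)\le A_0^2$ almost everywhere, a contradiction.

(b) Let $\phi_*$ be the angle between $v_0$ and $w_0$, and let $y=|\angle(v,w)-\phi_*|$. Put
\[
\Omega_E=\bar a/W,\qquad\Omega_P=A_0/V,\qquad b=(a^*-A_0)m_\varphi/2,\qquad r_d=b\tau^2/4,
\]
where $\tau>0$ is small and $r_d<r(0)$. The hypothesis gives $\Omega_E\ge a^*/V>\Omega_P$. The evader starts with $y=0$ at the cruising speed $W-a_T\tau$.

\emph{Cruising.} In each step of length $\tau$ the evader samples $v$. It turns at rate $\Omega_E$ toward a nearest direction making angle $\phi_*$ with the sample, and flies straight once it gets there. The direction of $v$ turns at rate at most $\Omega_P$. So one step changes $y$ to at most $(y-\Omega_E\tau)^++\Omega_P\tau$. Call the evader \emph{ready} once a step has begun with $y\le\Omega_E\tau$. From then on $y\le2\Omega_E\tau$ for as long as it cruises.

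\emph{Dodging.} Suppose that $r$ falls to $r_d$ at a time $t'$ at which the evader is ready. After a rotation of space, $w(t')=(W-a_T\tau)\mathbf i$ and $|v(t')-v_0|=O(\tau)$. By \eqref{critical}, there is a unit vector $q'\perp\dot p(t')$ with $|q'-q|=O(\tau)$. Choose the sign so that $\pm q'\cdot p(t')\ge0$. For time $\tau$ the evader moves in the plane of $\mathbf i,\mathbf j$ with signed tangential and normal accelerations $\pm a_T$ and $\pm a_N$. Its speed stays at most $W$, and $\dot w=\pm a_0+O(\tau)$. Since $\dot v\perp v$,
\[
|q'\cdot\dot v|\le A_0\sqrt{1-(q'\cdot v)^2/V^2}=A_0m_\varphi+O(\tau).
\]
Thus $\pm q'\cdot\ddot p\ge b$ for small $\tau$, and for $0\le s\le\tau$,
\[
r(t'+s)\ge\max\Big\{r_d-2Vs,\frac{bs^2}{2}\Big\}\ge\rho:=\min\Big\{\frac{r_d}{2},\frac{br_d^2}{32V^2}\Big\}.
\]

\emph{Recovering.} The evader next restores its cruising speed in straight flight, in time $\tau$, and resumes cruising. At that moment $y=O(\tau)$. Each step reduces $y$ by at least $(\Omega_E-\Omega_P)\tau$ until the evader is ready. It is therefore ready again by time $t'+O(\tau)$. On the other hand, $|\dot p(t')|\ge V-W=2c$ and $|\ddot p|\le2a^*$. For small $\tau$ and $\tau\le s\le c/a^*$, this gives
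\[
r(t'+s)\ge2cs-a^*s^2-r_d\ge c\tau-r_d>r_d .
\]
All implied constants are uniform over the dodges. So, for small $\tau$, successive dodges start at least $c/a^*$ apart and the evader is ready for each one. Outside the dodges $r\ge r_d$. Hence $r\ge\rho$ at all times.
\end{proof}

The two results combine into an exact criterion.

\begin{theorem}\label{iff}
For Model II with $W<V$, the following are equivalent.
\begin{enumerate}
\item[(1)] $A\ge D+a^*$.
\item[(2)] For all $\mathcal K,r_m,r_M,\varepsilon$ as in Section~\ref{igc}, some causal law respects \eqref{limit} and produces a time interval on which $r$ decreases from $r_M$ to $r_m$ with $|x_0|\le\varepsilon$, for every initial state in $\mathcal K$, every admissible evader and all uncertainties within their bounds.
\end{enumerate}
If $\bar a\ge\nu a^*$, they are also equivalent to the following.
\begin{enumerate}
\item[(3)] For all such $\mathcal K$ and all $r_m>0$, some causal law respects \eqref{limit} and achieves $r\le r_m$ in all these cases.
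\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{main} shows that (1) implies (2) and (3). Suppose that (1) fails. Take $r_M-r_m\ge2VT_0$ and $\varepsilon<\varepsilon_0/(1+r_M)$. The interval in (2) would have length at least $T_0$, contrary to Theorem~\ref{converse}(a). If $\bar a\ge\nu a^*$, Theorem~\ref{converse}(b) excludes (3) for a single initial state with $r(0)>0$ and $r_m<\rho$.
\end{proof}

\begin{remark}
The threshold does not depend on $D_1$, $D_2$ or the attitude dynamics. The evader in Theorem~\ref{converse}(a) is fixed in advance, so knowledge of its future motion does not lower the threshold. For example, let $D=0$ and consider the envelope $|\dot w|\le\bar a$. A faster pursuer with $\bar a<A<\bar a/\sqrt{1-\nu^2}$ has more acceleration than the evader, yet it cannot achieve (2). If $\nu\le1/\sqrt2$, it cannot achieve (3) either.
\end{remark}

\section{Conclusions}\label{end}
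For a constant-speed pursuer with limited incidence and a slower evader, $A\ge D+a^*$ is the exact condition for closing through any prescribed range interval with arbitrarily small LOS rate. A law with no derivatives of virtual controls attains it, creates the geometry that \cite{YH} assumes, and satisfies a linear ISS estimate in the terminal phase. The result needs no assumption on the trajectory in wind axes, and needs the pitch-domain assumption in Euler roll coordinates. It relies on exact measurements and a positive final range, and it does not prescribe the flight time or the size of the fin deflections. The threshold for capture alone is left open when $\bar a<\nu a^*$.

\end{document}
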